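# Removing Entanglement from Quantum Rate-Distortion Codes: Dimension-Free Bounds for Blind Compression and for Mean-Square Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of independent copies of a finite-dimensional mixed-state quantum source, with the distortion measured per copy. With free entanglement, the rate-distortion function $\mathscr R_{\rm ea}$ is the value of a single-letter convex program. Without entanglement, the known general formula for the rate-distortion function $\mathscr R$ is a regularized entanglement of purification. In this paper, we prove that the first function controls the second, uniformly in the dimension, in two settings.

For mean-square distortion and any side information at the encoder, $\mathscr R(D)\le 2\mathscr R_{\rm ea}(D)+2D|\mathscr R_{\rm ea}'(D)|$ whenever $D$ exceeds the least attainable distortion. In particular, $\mathscr R(2D)\le4\mathscr R_{\rm ea}(D)$ for such $D$.

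For blind compression under the trace distance, $\mathscr R(D')\le2(1+\gamma)\mathscr R_{\rm ea}(D)$ for all $D,\gamma\in(0,1]$. Here $D'=6(\chi\sqrt D/\gamma)^{1/3}$, and $\chi$ is the mutual information between the source and its reference, which for an ensemble is the Holevo information.

The constant 2 cannot be lowered, and our codes act on one copy at a time before Schumacher compression. For families of blind sources with bounded $\chi$, the convex program therefore decides whether a single copy fits into a memory of bounded dimension at every fixed error. The main tool is an upper bound on the reflected entropy.

## I. Introduction

*Lossy quantum data compression* asks how many qubits per sample are needed to transmit a source when each sample may be damaged by a prescribed amount. Schumacher [1] solved the lossless problem for pure states, and Barnum [2] introduced the lossy one. Datta, Hsieh and Wilde [3] characterized its optimal rate for pure-state sources. Khanian, Kuroiwa and Leung [4] did so for ensembles of mixed states with side information at the encoder.

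The answer in [4] has two parts. With free entanglement, the *rate-distortion function* $\mathscr R_{\rm ea}(D)$ is half of a minimal mutual information, and convex optimization evaluates it. Without entanglement, the rate-distortion function $\mathscr R(D)$ is a regularized minimum of the *entanglement of purification* [5].

The second formula says little about the size of $\mathscr R(D)$. The entanglement of purification is not additive [6], and the mutual information does not control it. For example, the maximally mixed antisymmetric state of two $d$-dimensional systems has at most two bits of mutual information, while its regularized entanglement of purification is $\log d$ [7].

Much more is known for *blind* compression, where the encoder has no side information, if the distortion vanishes. The optimal rate is then $S(CQ)$, the entropy of the classical and quantum parts of the Koashi–Imoto decomposition [8]. With entanglement it is $S(CQ)-\frac12S(C)$ [9]. So entanglement saves at most a factor of two, and it does so by superdense coding.

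This argument gives no dimension-free bound at positive distortion, because the decomposition is unstable. For classical ensembles, the near-maximal lower bound of Anshu, Leung and Touchette [10] holds at errors of order $d^{-4}$. Kuroiwa and Leung [11] showed that small errors can reduce the rate drastically. In the other direction, Wolff *et al.* [12] and Song and Zong [13] found sources with a small reference whose single copies are incompressible at constant error. These works treat particular families of sources. They leave open what governs the unassisted rate of an arbitrary source when the distortion is fixed and the dimension is large.

In this paper, we show that the assisted function governs it, up to a factor close to two and a dimension-free change of the distortion. We first treat mean-square distortion with arbitrary side information at the encoder (Theorem 11). For every $\gamma>0$ and every attainable $D>0$, we obtain
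$$\mathscr R\big((1+1/\gamma)D\big)\le2(1+\gamma)\,\mathscr R_{\rm ea}(D).$$

We then treat blind compression under the trace distance. Suppose a channel has mutual information at most $r$ and destroys at most $\delta$ of the correlation with the reference. We replace it by a code whose message has entropy at most $(1+\gamma)r$ and whose error is at most $2\sqrt{(1+1/\gamma)\delta}$ (Theorem 14). For $D,\gamma\in(0,1]$, this yields
$$\mathscr R_{\rm ea}(D')\le\mathscr R(D')\le2(1+\gamma)\,\mathscr R_{\rm ea}(D),\qquad D'=6(\chi\sqrt D/\gamma)^{1/3},$$
where $\chi$ is the mutual information between the source and its reference (Theorem 15). For blind sources with bounded $\chi$, we deduce a necessary and sufficient condition for the single-copy compressibility studied in [12], [13] (Corollary 17).

These results are two-sided bounds, not exact formulas. To our knowledge, no dimension-free comparison of the two functions was known at positive distortion in either setting.

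Both results rest on one inequality (Theorem 9). It bounds the difference between the *reflected entropy* [14] of a state and its mutual information, known as the Markov gap [15], by a quadratic energy. The bound is small for the states that solve our optimization problems. Area laws for purified Gibbs states [16], [17] are related, but we need a bound that stays small when the interaction is strong.

Several ideas in the proofs come from elsewhere. The Cauchy–Schwarz step in Theorem 9 is the one used for reflection positivity by Dyson, Lieb and Simon [18]. Differentiating an interpolation bound to obtain an entropy inequality goes back to Hirschman [19], and Lemmas 12 and 13 adapt its use for recovery maps in [20], [21]. The trade-off between $\gamma$ and $1/\gamma$ is modeled on the heat-kernel argument of Arora, Barak and Steurer [22]. Connes' theorem on injective factors [23] is a qualitative analogue of Theorem 14, although we do not use it.

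Section II collects the facts we need, and Section III defines the coding problem. Section IV proves the entropy inequality and then the coding theorems. Section V discusses consequences and open problems. Three lemmas are proved in the Appendix.

## II. Background and Notations

All systems are finite-dimensional. Logarithms are natural, so a rate is converted to qubits by dividing by $\ln2$. We omit identity operators and identity channels. Complex powers of a positive semidefinite operator are taken on its support. We write $\langle Y,Z\rangle=\operatorname{Tr}Y^\dagger Z$, and $\|\cdot\|_p$ for the Schatten norms. The von Neumann entropy is $S$, and the mutual information is $I$.

The fidelity $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ is the largest overlap between purifications of the two states. It satisfies
$$\tfrac12\|\rho-\rho'\|_1\le\sqrt{1-F(\rho,\rho')^2}.\tag{1}$$
For a state $\alpha$ and a Hermitian operator $b$, we set
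$$\|b\|_\alpha^2:=\operatorname{Tr}\big(\sqrt\alpha\,b\sqrt\alpha\,b\big)\le\operatorname{Tr}\alpha b^2,\tag{2}$$
where the inequality is Cauchy–Schwarz.

**Lemma 1 (Hadamard's three-lines theorem).** *Let $\varphi$ be entire and bounded on the strip $0\le\operatorname{Re}z\le a$. Let $m_0$ and $m_1$ be the suprema of $|\varphi|$ on the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=a$. Then $|\varphi(\theta a)|\le m_0^{1-\theta}m_1^\theta$ for $\theta\in[0,1]$. In particular, if $\varphi(0)=1$ and $m_0\le1$, then $\operatorname{Re}\varphi'(0)\le a^{-1}\ln m_1$.*

**Lemma 2 ([24, Theorem IX.3.1]).** *If $Y$ and $Z$ are Hermitian, then $\|e^{Y+iZ}\|_p\le\|e^Y\|_p$ for $1\le p\le\infty$.*

**Lemma 3 ([25]).** *If two states on $BX$ are within trace distance $D\le1$, then their conditional entropies $S(X|B)$ differ by at most $2D\ln\dim X+g(D)$, where $g(D)=(1+D)\ln(1+D)-D\ln D$.*

The next lemma corrects a marginal at a small cost. It uses a construction of Datta and Renner [26], and we prove it in Appendix A.

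**Lemma 4.** *Let $\omega$ and $\sigma$ be states on $A$ with $\frac12\|\omega-\sigma\|_1\le D$. There is a channel $\mathcal C$ such that $\mathcal C(\omega)=\sigma$ and $\frac12\|\mathcal C(\nu)-\nu\|_1\le\sqrt{2D}$ for every extension $\nu^{AX}$ of $\omega$.*

**Definition 5 ([14]).** Let $\tau$ be a state on $BR$. Write its square root in the operator Schmidt form
$$\sqrt\tau=\sum_iy_i\,u_i\otimes v_i,\qquad y_i>0,\tag{3}$$
where the families $\{u_i\}$ and $\{v_i\}$ are orthonormal for $\langle\cdot,\cdot\rangle$. The *reflected entropy* of $\tau$ is $S_{\rm ref}(\tau):=-\sum_iy_i^2\ln y_i^2$.

Equivalently, regard $\sqrt\tau$ as a vector $|\sqrt\tau\rangle^{BB'RR'}$. This vector purifies $\tau$, and $S_{\rm ref}(\tau)$ is the entropy of its marginal on $BB'$.

## III. Setup for Rate Distortion Coding

We follow [4], but we allow the reference to be quantum. A *source* is a state $\rho^{AJX}$. Alice holds the data $A$ and the side information $J$, and nobody can act on the reference $X$. An ensemble is a source with classical $X$. The source is *blind* if $J$ is trivial. We write $\sigma=\rho^{AJ}$ for Alice's state. We fix a purification $\psi^{AJR}$ of the source, where $R$ includes $X$.

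Alice encodes $n$ copies of $AJ$ into a quantum message $M$, and Bob decodes $M$ into $B_1\cdots B_n$. A *distortion* is a continuous, convex, non-negative function $\Delta$ of states on $BX$. The distortion of a code is the average of $\Delta$ over the $n$ pairs $B_iX_i$.

A rate $r$ is achievable at distortion $D$ if there are codes with $\frac1n\ln\dim M\le r+o(1)$ and distortion at most $D+o(1)$. The infimum of the achievable rates is $\mathscr R(D)$. When Alice and Bob may share any entangled state in advance, it is $\mathscr R_{\rm ea}(D)$.

**Definition 6.** Let $b_1,\dots,b_k$ be Hermitian operators on $B$, and let $c_1,\dots,c_k$ be Hermitian operators on $X$. The associated *mean-square distortion* is
$$\Delta(\tau^{BX})=\sum_j\operatorname{Tr}\tau\,(b_j\otimes\mathbb 1-\mathbb 1\otimes c_j)^2.$$
For $B\cong A$, the *trace distortion* is $\Delta(\tau^{BX})=\frac12\|\tau^{BX}-\rho^{AX}\|_1$.

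For an ensemble with diagonal $c_j$, the $j$-th term of the first distortion is the mean-square error of estimating the parameter $c_j(x)$ by measuring $b_j$. If $X$ is the standard purifying system of $A$ and $c_j=\bar b_j$, the distortion is the transport cost of [27].

Let $D_{\min}$ be the least value of $\Delta(\mathcal N(\rho))$ over channels $\mathcal N:AJ\to B$. It is zero for the trace distortion, but it may be positive for a mean-square distortion. For $D\ge D_{\min}$, define
$$f(D):=\min\big\{I(B:R)_{\mathcal N(\psi)}\;:\;\Delta(\mathcal N(\rho))\le D\big\}.\tag{4}$$
The objective is convex in $\mathcal N$, and the set of channels is compact. Hence $f$ is convex, non-increasing and right-continuous.

**Theorem 7 ([4]).** *For $D\ge D_{\min}$, we have $\mathscr R_{\rm ea}(D)=\frac12f(D)$.*

The statement in [4] assumes that $X$ is classical and that $\Delta$ vanishes on the source. The proof needs neither assumption. Achievability is state redistribution [28] applied to a dilation of the optimal channel. For the converse, a code with distortion $D_n$ satisfies
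$$2\ln\dim M\ge I(B^n:R^n)\ge\sum_iI(B_i:R_i)\ge nf(D_n).$$

Our unassisted codes have a simple form. A *one-letter code* is a pair of channels $\mathcal E:AJ\to M$ and $\mathcal D:M\to B$. Its *entropy* is $S(\mathcal E(\sigma))$, and its distortion is $\Delta(\mathcal D\mathcal E(\rho))$. Let $\mathscr R_1(D)$ be the infimum of the entropy over one-letter codes with distortion at most $D$. This is the first term of the regularized formula in [4]. Applying $\mathcal E$ to every copy and then using Schumacher compression gives
$$\mathscr R_{\rm ea}(D)\le\mathscr R(D)\le\mathscr R_1(D).\tag{5}$$

**Lemma 8.** *Let $\psi^{AJR}$ be any purification of $\sigma$, and let $\tau^{BR}$ be a state with $\tau^R=\psi^R$. Then there is a one-letter code of entropy $S_{\rm ref}(\tau)$ with $\mathcal D\mathcal E(\psi)=\tau$.*

*Proof.* The vector $|\sqrt\tau\rangle$ purifies $\psi^R$. So some isometry from the support of $\sigma$ to $BB'R'$ maps $\psi$ to it. Let $\mathcal E$ apply this isometry and discard $R'$, and extend $\mathcal E$ arbitrarily outside the support. Let $\mathcal D$ discard $B'$. ∎

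## IV. Main Results

By Lemma 8 and Eq. (5), it suffices to find states of small distortion whose reflected entropy is not much larger than $f(D)$. We first prove the inequality that provides them. We then apply it to the two distortions in Definition 6.

### A. An Upper Bound on the Reflected Entropy

Given Hermitian operators $b_1,\dots,b_k$ on $B$ and $c_1,\dots,c_k$ on $R$, define the *energy* of a state $\tau^{BR}$ by
$$Q(\tau):=\sum_j\Big(\tfrac12\|b_j\|_{\tau^B}^2+\tfrac12\|c_j\|_{\tau^R}^2-\operatorname{Tr}\tau\,(b_j\otimes c_j)\Big).\tag{6}$$

**Theorem 9 (Reflected entropy bound).** *Let $\tau$ be a full-rank state on $BR$ such that*
$$\ln\tau=V\otimes\mathbb 1+\mathbb 1\otimes V'+\sum_jb_j\otimes c_j$$
*for some Hermitian $V$ and $V'$. Then*
$$S_{\rm ref}(\tau)\le I(B:R)_\tau+Q(\tau).$$

*Proof.* We construct an analytic family of operators starting at $\sqrt\tau$. We bound it on the two edges of a strip, and then we differentiate at the origin.

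Write $\alpha=\tau^B$, $\alpha'=\tau^R$ and $K=\sum_jb_j\otimes c_j$. Since $\alpha,\alpha'>0$, there are unique Hermitian operators $G$ and $G'$ with
$$G\sqrt\alpha+\sqrt\alpha\,G=\sum_jb_j\sqrt\alpha\,b_j,\qquad G'\sqrt{\alpha'}+\sqrt{\alpha'}\,G'=\sum_jc_j\sqrt{\alpha'}\,c_j.\tag{7}$$
This is a standard way to construct generators with detailed balance; see [29]. Multiplying the first equation by $\sqrt\alpha$ and taking the trace gives $2\operatorname{Tr}\alpha G=\sum_j\|b_j\|_\alpha^2$. The same holds on $R$.

Put $W=V+G$, $W'=V'+G'$ and $U=W\otimes\mathbb 1+\mathbb 1\otimes W'$. Then
$$U-\ln\tau=G\otimes\mathbb 1+\mathbb 1\otimes G'-K,\qquad\text{so}\qquad\operatorname{Tr}\tau U=Q(\tau)-S(\tau).\tag{8}$$
Using the decomposition (3), define
$$T(z)=(\alpha\otimes\alpha')^{z/4}\,e^{(\ln\tau-zU)/2}\,(\alpha\otimes\alpha')^{z/4},\qquad\varphi(z)=\sum_iy_i^{1-z}\langle u_i\otimes v_i,T(z)\rangle.$$
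The function $\varphi$ is entire, and $\varphi(0)=1$. By Lemma 2, it is bounded on the strip $0\le\operatorname{Re}z\le1$.

*The line $\operatorname{Re}z=0$.* Here the outer factors of $T(z)$ are unitary. Lemma 2 gives $\|T(z)\|_2\le\|\sqrt\tau\|_2=1$. Since $\sum_iy_i^2=1$, Cauchy–Schwarz gives $|\varphi(z)|\le1$.

*The line $\operatorname{Re}z=1$.* Let $z=1+it$. By Eq. (8),
$$\tfrac12(\ln\tau-zU)=P\otimes\mathbb 1+\mathbb 1\otimes P'+\tfrac12K,$$
where $P=-\frac12(G+itW)$ and $P'=-\frac12(G'+itW')$. The Lie product formula gives
$$e^{(\ln\tau-zU)/2}=\lim_{n\to\infty}\Big[\big(e^{P/n}\otimes e^{P'/n}\big)\Big(\mathbb 1+\frac K{2n}\Big)\Big]^n=\lim_{n\to\infty}\sum_ws_w\otimes s_w'.$$
The sum runs over words $w\in\{0,\dots,k\}^n$. Here
$$s_w=e^{P/n}\tilde b_{w_1}\cdots e^{P/n}\tilde b_{w_n},\qquad\tilde b_0=\mathbb 1,\qquad\tilde b_j=b_j/\sqrt{2n}\quad(j\ge1),$$
and $s'_w$ is built in the same way from $P'$ and the $c_j$.

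For any operators $u$ and $v$, we have $\sum_i|\langle u_i\otimes v_i,u\otimes v\rangle|\le\|u\|_2\|v\|_2$. On this line, $|y_i^{1-z}|=1$. Therefore
$$|\varphi(z)|\le\limsup_{n\to\infty}\sum_w\big\|\alpha^{1/4}s_w\alpha^{1/4}\big\|_2\,\big\|\alpha'^{1/4}s'_w\alpha'^{1/4}\big\|_2.\tag{9}$$
By Cauchy–Schwarz over $w$, we may treat the two systems separately. On $B$,
$$\sum_w\big\|\alpha^{1/4}s_w\alpha^{1/4}\big\|_2^2=\Big\langle\sqrt\alpha,\sum_ws_w\sqrt\alpha\,s_w^\dagger\Big\rangle.\tag{10}$$
The map $Z\mapsto\sum_ws_wZs_w^\dagger$ is the $n$-th power of
$$Z\mapsto e^{P/n}\Big(Z+\frac1{2n}\sum_jb_jZb_j\Big)e^{P^\dagger/n}.$$
Hence it converges to $e^{\mathcal L}$, where
$$\mathcal L(Z)=\mathcal L_0(Z)-\frac{it}2[W,Z],\qquad\mathcal L_0(Z)=\frac12\Big(\sum_jb_jZb_j-GZ-ZG\Big).$$
With respect to $\langle\cdot,\cdot\rangle$, the map $\mathcal L_0$ is self-adjoint and $\mathcal L-\mathcal L_0$ is skew-adjoint.

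We claim that $\mathcal L_0\le0$. For $x\ge0$, the map $e^{x\mathcal L_0}$ is completely positive, again by the product formula. It fixes $\sqrt\alpha$ by Eq. (7). Every Hermitian $Z$ satisfies $-\lambda\sqrt\alpha\le Z\le\lambda\sqrt\alpha$ for some $\lambda$, and $e^{x\mathcal L_0}$ preserves these inequalities. So $e^{x\mathcal L_0}$ stays bounded as $x\to\infty$, which proves the claim.

By Lemma 2, $e^{\mathcal L}$ is a contraction for $\|\cdot\|_2$. The limit of Eq. (10) is therefore at most $\|\sqrt\alpha\|_2^2=1$. The same argument applies on $R$, and Eq. (9) gives $|\varphi(z)|\le1$.

*The derivative.* Lemma 1 now gives $\operatorname{Re}\varphi'(0)\le0$. The derivative of $e^{(\ln\tau-zU)/2}$ at $z=0$ is $-\frac12\int_0^1\tau^{x/2}U\tau^{(1-x)/2}dx$. Thus
$$\begin{aligned}2\varphi'(0)&=-2\sum_iy_i^2\ln y_i+2\langle\sqrt\tau,T'(0)\rangle\\&=S_{\rm ref}(\tau)+\operatorname{Tr}\tau\ln(\alpha\otimes\alpha')-\operatorname{Tr}\tau U\\&=S_{\rm ref}(\tau)-I(B:R)_\tau-Q(\tau).\end{aligned}$$
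The second line uses the cyclicity of the trace, and the third uses Eq. (8). ∎

The theorem applies to exactly the states that minimize its right-hand side at fixed marginals.

**Corollary 10.** *Fix states $\alpha$ on $B$ and $\alpha'$ on $R$, and let $\beta\ge0$. Among the states with these marginals, $I(B:R)+\beta Q$ has a unique minimizer $\tau_\beta$. It satisfies*
$$S_{\rm ref}(\tau_\beta)\le I(B:R)_{\tau_\beta}+\beta Q(\tau_\beta).$$

*Proof.* Restrict $B$ and $R$ to the supports of $\alpha$ and $\alpha'$, and compress the $b_j$ and $c_j$ to these supports. This changes none of the quantities in the statement.

Up to a constant, the objective is $-S(\tau)-\beta\operatorname{Tr}\tau K$, where $K=\sum_jb_j\otimes c_j$. This is strictly convex, so the minimizer is unique. The minimizer has full rank, because the entropy has slope $+\infty$ at a singular state in the direction of $\alpha\otimes\alpha'$.

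By stationarity, $\ln\tau_\beta-\beta K$ is orthogonal to every Hermitian operator whose two partial traces vanish. It therefore has the form $V\otimes\mathbb 1+\mathbb 1\otimes V'$. Now apply Theorem 9 with the operators $\sqrt\beta\,b_j$ and $\sqrt\beta\,c_j$. ∎

### B. Mean-Square Distortion

For mean-square distortion, the channel that is optimal with entanglement can itself be implemented cheaply without it. We write $\mathscr R_{\rm ea}'$ for the right derivative.

**Theorem 11 (Mean-square distortion).** *Consider any source $\rho^{AJX}$ and any mean-square distortion. For $D>D_{\min}$,*
$$\mathscr R_{\rm ea}(D)\le\mathscr R(D)\le\mathscr R_1(D)\le2\mathscr R_{\rm ea}(D)+2D\,|\mathscr R_{\rm ea}'(D)|.\tag{11}$$
*Consequently, for every positive $D\ge D_{\min}$ and every $\gamma>0$,*
$$\mathscr R\big((1+1/\gamma)D\big)\le\mathscr R_1\big((1+1/\gamma)D\big)\le2(1+\gamma)\,\mathscr R_{\rm ea}(D).\tag{12}$$

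*Proof.* We first prove the last inequality in Eq. (11), and then deduce Eq. (12).

Regard the $c_j$ as operators on $R$, and define $Q$ by Eq. (6). For every state $\tau^{BR}$,
$$\Delta(\tau)-2Q(\tau)=\sum_j\Big(\operatorname{Tr}\tau^Bb_j^2-\|b_j\|_{\tau^B}^2\Big)+\sum_j\Big(\operatorname{Tr}\tau^Rc_j^2-\|c_j\|_{\tau^R}^2\Big).$$
The right-hand side depends only on the marginals of $\tau$. It is non-negative by Eq. (2).

Let $\tau=\mathcal N(\psi)$ attain $f(D)$, and put $\beta=-f'(D)\ge0$. By Lemma 8, every state $\tilde\tau$ with the same marginals as $\tau$ is the image of $\psi$ under a channel. Hence
$$I(B:R)_{\tilde\tau}+\beta\Delta(\tilde\tau)\ge f(\Delta(\tilde\tau))+\beta\Delta(\tilde\tau)\ge f(D)+\beta D\ge I(B:R)_\tau+\beta\Delta(\tau).$$
The middle inequality follows from the convexity of $f$. So $\tau$ minimizes $I(B:R)+2\beta Q$ among the states with its marginals. Lemma 8 and Corollary 10 give
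$$\mathscr R_1(D)\le S_{\rm ref}(\tau)\le f(D)+2\beta Q(\tau)\le f(D)+\beta D.$$
Together with Theorem 7 and Eq. (5), this proves Eq. (11).

Next, let $D_1=(1+1/\gamma)D$. Convexity gives $(D_1-D)|f'(D_1)|\le f(D)-f(D_1)$. Since $D_1=(1+\gamma)(D_1-D)$, Eq. (11) at $D_1$ gives
$$\mathscr R_1(D_1)\le f(D_1)+(1+\gamma)\big(f(D)-f(D_1)\big)\le(1+\gamma)f(D).\qquad∎$$

### C. Blind Compression

We now consider a blind source $\rho^{AX}$, so that $\sigma=\rho^A$. The trace distortion is not quadratic, so we must translate between it and an energy of the form (6). Two lemmas do this, one in each direction. They are proved in Appendices B and C.

In both lemmas we assume $\sigma>0$. For a channel $\mathcal N:A\to B$, we put $\omega=\mathcal N(\sigma)$, restrict $B$ to the support of $\omega$, and define
$$\widehat{\mathcal N}(Z):=\omega^{-1/4}\,\mathcal N\big(\sigma^{1/4}Z\sigma^{1/4}\big)\,\omega^{-1/4}.$$
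We also write $\mathcal U_t(Z)=\sigma^{it}Z\sigma^{-it}$. These unitary channels fix $\sigma$.

**Lemma 12.** *Suppose that $I(A:X)_\rho-I(B:X)_{\mathcal N(\rho)}\le\delta$, where $\delta>0$. Then there are $t\in\mathbb R$ and an operator $\xi$ on $AX$ such that $\xi\xi^\dagger=\mathcal U_t(\rho)$ and $\|\widehat{\mathcal N}(\xi)\|_2^2\ge1-\delta$.*

**Lemma 13.** *Let $\mathcal T:A\to A$ be a channel with $\mathcal T(\sigma)=\sigma$. Let $\xi$ be an operator on $AX$ with $\|\xi\|_2=1$ and $\operatorname{Re}\langle\xi,\widehat{\mathcal T}(\xi)\rangle\ge1-\eta$, where $\eta>0$. Then, for some $s\in\mathbb R$, the state $\rho_s=\mathcal U_s(\xi\xi^\dagger)$ satisfies $\frac12\|\mathcal T(\rho_s)-\rho_s\|_1\le2\sqrt\eta$.*

The constants in the next theorem do not depend on the source at all.

**Theorem 14 (From mutual information to entropy).** *Let $\rho^{AX}$ be a blind source, and let $r,\delta>0$. Suppose that a channel $\mathcal N:A\to B$ satisfies*
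$$I(B:R)_{\mathcal N(\psi)}\le r\qquad\text{and}\qquad I(A:X)_\rho-I(B:X)_{\mathcal N(\rho)}\le\delta.$$
*Then for every $\gamma>0$ there is a one-letter code with entropy at most $(1+\gamma)r$ and trace distortion at most $2\sqrt{(1+1/\gamma)\delta}$.*

*Proof.* We first choose an energy and exhibit a state whose energy is small. We then apply Corollary 10 and convert the result into a code.

Restrict $A$ to the support of $\sigma$. The quantity $I(B:R)$ does not depend on the purification of $\sigma$. So in this proof we use $\phi=|\sqrt\sigma\rangle\langle\sqrt\sigma|$, where $|\sqrt\sigma\rangle=\sum_i\sqrt\sigma|i\rangle^A|i\rangle^R$. Its marginal on $R$ is the complex conjugate $\bar\sigma$.

Take $\xi$ and $t$ from Lemma 12. Expand $\xi=\sum_l(\xi_{l,1}+i\xi_{l,2})\otimes e_l$, where $\{e_l\}$ is an orthonormal basis of operators on $X$ and each $\xi_{l,a}$ is Hermitian. For each pair $j=(l,a)$, set
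$$b_j=\sigma^{-1/4}\xi_j\sigma^{-1/4},\qquad c_j=\bar b_j.$$
Then $\sum_j\|b_j\|_\sigma^2=\sum_j\|c_j\|_{\bar\sigma}^2=\|\xi\|_2^2=1$.

Let $\mathcal T:A\to A$ be any channel that fixes $\sigma$. The state $\mathcal T(\phi)$ has marginals $\sigma$ and $\bar\sigma$, and
$$\operatorname{Tr}\mathcal T(\phi)(b_j\otimes c_j)=\operatorname{Tr}b_j\mathcal T(\sqrt\sigma\,b_j\sqrt\sigma)=\langle\xi_j,\widehat{\mathcal T}(\xi_j)\rangle.$$
Since $\widehat{\mathcal T}$ preserves Hermiticity, summing over $j$ gives
$$Q(\mathcal T(\phi))=1-\operatorname{Re}\langle\xi,\widehat{\mathcal T}(\xi)\rangle.\tag{13}$$

Let $\mathcal P(Z)=\sqrt\sigma\,\mathcal N^\dagger(\omega^{-1/2}Z\omega^{-1/2})\sqrt\sigma$ be the Petz recovery channel, and put $\mathcal T_0=\mathcal P\mathcal N$. Then $\mathcal T_0$ fixes $\sigma$, and $\widehat{\mathcal T}_0=\widehat{\mathcal N}^\dagger\widehat{\mathcal N}$. By Eq. (13) and Lemma 12, the state $\mathcal T_0(\phi)$ has energy at most $\delta$. By data processing, its mutual information is at most $r$.

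Now apply Corollary 10 with the marginals $\sigma,\bar\sigma$ and with $\beta=\gamma r/\delta$. Comparing the minimizer with $\mathcal T_0(\phi)$ gives
$$S_{\rm ref}(\tau_\beta)\le I(A:R)_{\tau_\beta}+\beta Q(\tau_\beta)\le r+\beta\delta=(1+\gamma)r.$$
The mutual information is non-negative, so the second inequality also gives
$$Q(\tau_\beta)\le\frac{(1+\gamma)r}{\beta}=(1+1/\gamma)\delta=:\eta.$$

Lemma 8 provides a one-letter code $(\mathcal E,\mathcal D)$ of entropy at most $(1+\gamma)r$ such that $\mathcal T=\mathcal D\mathcal E$ maps $\phi$ to $\tau_\beta$. In particular, $\mathcal T$ fixes $\sigma$. By Eq. (13) and Lemma 13, there is an $s$ such that $\mathcal T$ moves $\mathcal U_{s+t}(\rho)$ by at most $2\sqrt\eta$ in trace distance.

Finally, use the encoder $\mathcal E\,\mathcal U_{s+t}$ and the decoder $\mathcal U_{-s-t}\mathcal D$. This code has trace distortion at most $2\sqrt\eta$ on $\rho$. Its entropy is unchanged, because $\mathcal U_{s+t}$ fixes $\sigma$. ∎

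**Theorem 15 (Blind rate-distortion function).** *Consider a blind source $\rho^{AX}$ with the trace distortion, and let $\chi=I(A:X)_\rho$. For $D,\gamma\in(0,1]$, put*
$$D'=\min\left\{6\Big(\frac{\chi\sqrt D}\gamma\Big)^{1/3},\ \sqrt{\frac{8\,\big(2D\ln\dim X+g(D)\big)}\gamma}\right\},$$
*with $g$ as in Lemma 3. Then*
$$\mathscr R_{\rm ea}(D')\le\mathscr R(D')\le\mathscr R_1(D')\le2(1+\gamma)\,\mathscr R_{\rm ea}(D).$$

*Proof.* By Eq. (5), only the last inequality needs a proof. Let $\mathcal N$ attain $f(D)$, and take any $r>f(D)$. For each of the two expressions in $D'$, we construct a one-letter code with at most that distortion and with entropy at most $(1+\gamma)r$. Letting $r$ decrease to $f(D)=2\mathscr R_{\rm ea}(D)$ then completes the proof. Since $\gamma\le1$, the distortion in Theorem 14 is at most $\sqrt{8\delta/\gamma}$.

For the second expression, Lemma 3 shows that $\mathcal N$ satisfies the hypothesis of Theorem 14 with $\delta=2D\ln\dim X+g(D)$.

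For the first expression, we iterate the channel until one step loses little information. We may assume $\chi>0$, since otherwise Bob can simply prepare $\sigma$.

The state $\mathcal N(\sigma)$ is within trace distance $D$ of $\sigma$. Take the corresponding channel $\mathcal C$ from Lemma 4, and put $\mathcal M=\mathcal C\mathcal N$. Then $\mathcal M(\sigma)=\sigma$, the mutual information of $\mathcal M(\psi)$ is at most $r$, and
$$\tfrac12\|\mathcal M(\rho)-\rho\|_1\le D+\sqrt{2D}\le(1+\sqrt2)\sqrt D=:\epsilon.$$
Each state $\rho_j=\mathcal M^j(\rho)$ has marginal $\sigma$ on $A$, and it is within trace distance $j\epsilon$ of $\rho$. The numbers $I(A:X)_{\rho_j}$ start at $\chi$ and are non-negative. So for every integer $m\ge1$, there is a $j\in\{0,\dots,m-1\}$ with
$$I(A:X)_{\rho_j}-I(A:X)_{\rho_{j+1}}\le\chi/m.$$

The first hypothesis of Theorem 14 depends on the source only through $\sigma$. We can therefore apply that theorem to the source $\rho_j$ and the channel $\mathcal M$, with $\delta=\chi/m$. Let $(\mathcal E,\mathcal D)$ be the resulting code. On the original source, the code $(\mathcal E\mathcal M^j,\mathcal D)$ has the same entropy, and its distortion is at most
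$$(m-1)\epsilon+\sqrt{8\chi/(m\gamma)}.$$
Choose $m=\lceil(\chi/(\gamma\epsilon^2))^{1/3}\rceil$. The distortion is then at most $(1+\sqrt8)(\chi\epsilon/\gamma)^{1/3}$, which is less than $6(\chi\sqrt D/\gamma)^{1/3}$. ∎

**Remark 16.** The factor $2(1+\gamma)$ in Theorems 11 and 15 cannot be replaced by a number below 2. To see this, let $A$ and $X$ hold the same uniformly random bit. Use either the trace distortion or the mean-square distortion with $b_1=c_1=|1\rangle\langle1|$.

Measuring the bit causes no distortion and gives $I(B:R)=\ln2$. So $\mathscr R_{\rm ea}(D)\le\frac12\ln2$ for every $D\ge0$. On the other hand, both distortions are at least the probability of reading the wrong bit from $B$. The Holevo bound and Fano's inequality then give $\mathscr R(D)\ge\ln2-h(D)$ for $D\le\frac12$, where $h$ is the binary entropy. Now let $D\to0$ at fixed $\gamma$.

### D. Compression of a Single Copy

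For a blind source, let $m(\varepsilon)$ be the least value of $\dim M$ over one-letter codes with trace distortion at most $\varepsilon$. Wolff *et al.* [12] showed that $m(\varepsilon)$ cannot be bounded in terms of $\varepsilon$ and $\dim X$. The next result determines when a bound does exist.

**Corollary 17.** *Consider a blind source with the trace distortion. Let $\chi_0\ge\max\{1,I(A:X)_\rho\}$ and $\varepsilon\in(0,1]$. Then*
$$\mathscr R_{\rm ea}(\varepsilon)\le\ln m(\varepsilon)\le\frac{32}{\varepsilon^2}\,\mathscr R_{\rm ea}\!\left(\frac{(\varepsilon/12)^6}{\chi_0^2}\right).$$
*In particular, consider a family of blind sources with bounded $I(A:X)$. Then $m(\varepsilon)$ is bounded on the family for every $\varepsilon>0$ if and only if $\mathscr R_{\rm ea}(D)$ is bounded on the family for every $D>0$.*

*Proof.* The lower bound follows from Eq. (5), since the entropy of a message is at most $\ln\dim M$.

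For the upper bound, put $D=(\varepsilon/12)^6/\chi_0^2$ and take any $s>4\mathscr R_{\rm ea}(D)$. Theorem 15 with $\gamma=1$ gives a code with entropy at most $s$ and distortion at most $\varepsilon/2$.

Let $\lambda=\varepsilon^2/8$, and let $\Pi$ project onto the eigenvectors of $\mathcal E(\sigma)$ with eigenvalue at least $e^{-s/\lambda}$. The rank of $\Pi$ is at most $e^{s/\lambda}$. By Markov's inequality, $\operatorname{Tr}\Pi\,\mathcal E(\sigma)\ge1-\lambda$.

Alice measures $\{\Pi,\mathbb 1-\Pi\}$ on the message. On the second outcome, she sends a fixed state in the range of $\Pi$. This preserves a purification of the message with fidelity at least $1-\lambda$. By Eq. (1), it adds at most $\sqrt{2\lambda}=\varepsilon/2$ to the distortion. Thus $\ln m(\varepsilon)\le8s/\varepsilon^2$, and we let $s$ decrease to $4\mathscr R_{\rm ea}(D)$. ∎

## V. Discussion and Conclusion

We bounded the unassisted rate-distortion function on both sides by the convex program (4), with no dependence on the dimension of the data. The bounds cover mean-square distortion with any side information at the encoder, and blind compression under the trace distance. In both cases, entanglement and joint processing of copies together save at most a factor $2(1+\gamma)$ over one-letter codes, once the distortion is relaxed as stated. For the trace distance, this relaxation depends on $I(A:X)$ or on $\dim X$.

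We add several observations.

- **Large ensembles.** For an ensemble in dimension $d$, we have $\chi\le\ln d$. So at fixed $\gamma$, Theorem 15 is informative for every blind ensemble once $D\ll1/\ln^2d$. For ensembles of a fixed number of states, it is informative at a constant $D$.

- **Other models.** Our codes treat all copies alike, so the bounds also hold for the worst-case per-copy distortion of [4]. The optimal qubit rate with a limited supply of entanglement lies between $\mathscr R_{\rm ea}$ and $\mathscr R$, so it obeys the same bounds.

- **Transfer of lower bounds.** Corollary 17 can be read in reverse. Suppose $I(A:X)$ is bounded and a single copy needs $\Omega(\ln d)$ qubits at some constant error. Then block codes with free entanglement also need $\Omega(\ln d)$ qubits per copy, at a smaller constant distortion.

- **Visible compression.** Theorem 14 uses blindness through the Petz map, which sends the output back to Alice's entire input. An analogue for visible compression should not be expected. Kundu and Lalonde [30] showed that visible compression of one maximally mixed state on a half-dimensional subspace of $\mathbb C^d$ needs $\log_2d-O(1)$ qubits at small constant error. The Holevo information of that ensemble is one bit.

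- **General states.** Every full-rank state can be written as $\ln\tau=\ln(\tau^B\otimes\tau^R)+\sum_jb_j\otimes c_j$. Rescaling each pair $(b_j,c_j)$ in Theorem 9 then gives $S_{\rm ref}(\tau)\le\sum_j\|b_j\|_{\tau^B}\|c_j\|_{\tau^R}$.

Two questions remain open. The first is whether the dependence of $D'$ on $\chi$ in Theorem 15 can be removed. It enters only when a small trace distance is converted into a small loss of information. The second is whether some other single-letter quantity determines the blind unassisted rate up to a factor $1+\gamma$, in the same dimension-free sense. At zero distortion, such a quantity would have to reduce to $S(CQ)$.

## Appendix

### A. Proof of Lemma 4

Let $Y$ be the positive part of $\omega-\sigma$. Then $\omega\le\sigma+Y$, and $\epsilon:=\operatorname{Tr}Y$ is at most $\min\{D,1\}$. Put $L=\sigma^{1/2}(\sigma+Y)^{-1/2}$. We have $L^\dagger L\le\mathbb 1$ and $L\omega L^\dagger\le\sigma$.

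Let $\pi$ be the state proportional to $\sigma-L\omega L^\dagger$, or any state if this operator vanishes. The channel
$$\mathcal C(Z)=LZL^\dagger+\operatorname{Tr}\big[(\mathbb 1-L^\dagger L)Z\big]\,\pi$$
maps $\omega$ to $\sigma$. It preserves a purification of $\omega$ with fidelity at least $|\operatorname{Tr}L\omega|$.

The operator $H=\mathbb 1-\frac12(L+L^\dagger)$ is positive semidefinite. Hence
$$1-\operatorname{Re}\operatorname{Tr}L\omega=\operatorname{Tr}H\omega\le\operatorname{Tr}H(\sigma+Y)=1+\epsilon-\operatorname{Tr}\sigma^{1/2}(\sigma+Y)^{1/2}\le\epsilon.$$
The last step uses the operator monotonicity of the square root. By Eq. (1), a purification of $\omega$ moves by at most $\sqrt{2\epsilon}$ in trace distance. Every extension of $\omega$ is a marginal of a purification, so the lemma follows. ∎

### B. Proof of Lemma 12

Let $\nu=\mathcal N(\rho)$, and define
$$\varphi(z)=\operatorname{Tr}\Big[\nu^z\,\omega^{-z/2}\,\mathcal N\big(\sigma^{z/2}\rho^{1-z}\sigma^{z/2}\big)\,\omega^{-z/2}\Big].$$
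This is a finite linear combination of functions $e^{\lambda z}$ with real $\lambda$. So it is entire and bounded on vertical strips. Moreover, $\varphi(0)=1$.

On the line $\operatorname{Re}z=0$, the argument of $\mathcal N$ has trace norm one, and the other factors are contractions. Channels do not increase the trace norm, so $|\varphi|\le1$ there.

On the line $z=\frac12+iy$, put $\xi_y=\sigma^{iy/2}\rho^{1/2-iy}\sigma^{iy/2}$. Then
$$|\varphi(z)|=\Big|\operatorname{Tr}\big[\nu^{1/2+iy}\,\omega^{-iy/2}\,\widehat{\mathcal N}(\xi_y)\,\omega^{-iy/2}\big]\Big|\le\|\widehat{\mathcal N}(\xi_y)\|_2$$
by Cauchy–Schwarz.

We now compute $\varphi'(0)$. Let $\Pi=\nu^0$ be the support projector of $\nu$. We have $0\le\mathcal N^\dagger(\Pi)\le\mathbb 1$ and $\operatorname{Tr}\rho\,\mathcal N^\dagger(\Pi)=1$. So $\mathcal N^\dagger(\Pi)$ acts as the identity on the support of $\rho$. It follows that
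$$\begin{aligned}\varphi'(0)&=\operatorname{Tr}\nu(\ln\nu-\ln\omega)+\operatorname{Tr}\Big[\mathcal N^\dagger(\Pi)\Big(\tfrac12(\ln\sigma)\rho+\tfrac12\rho\ln\sigma-\rho\ln\rho\Big)\Big]\\&=\operatorname{Tr}\nu(\ln\nu-\ln\omega)-\operatorname{Tr}\rho(\ln\rho-\ln\sigma)\\&=I(B:X)_\nu-I(A:X)_\rho\ge-\delta.\end{aligned}$$

Lemma 1 with $a=\frac12$ gives
$$\sup_y\|\widehat{\mathcal N}(\xi_y)\|_2^2\ge e^{-\delta}>1-\delta.$$
So some $\xi=\xi_y$ has the required norm. It satisfies $\xi\xi^\dagger=\mathcal U_{y/2}(\rho)$. ∎

### C. Proof of Lemma 13

We may assume $\eta<\frac14$, since a trace distance is at most one. Define
$$\varphi(z)=\operatorname{Tr}\Big[\xi^\dagger\,\sigma^{-z}\,\mathcal T\big(\sigma^z\xi\,\sigma^{1/2-z}\big)\,\sigma^{z-1/2}\Big].$$
As in Appendix B, this function is entire and bounded on vertical strips. Its value at $z=\frac14$ is $\langle\xi,\widehat{\mathcal T}(\xi)\rangle$.

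Let $V:A\to AE$ be a Stinespring isometry of $\mathcal T$. Put $\xi_s=\mathcal U_s(\xi)$, so that $\xi_s\xi_s^\dagger=\rho_s$. On the line $\operatorname{Re}z=0$,
$$\varphi(is)=\operatorname{Tr}\big[\xi_s^\dagger\,\mathcal T(\xi_s\sigma^{1/2})\,\sigma^{-1/2}\big]=\langle L',L\rangle,\tag{14}$$
where $L=V\xi_s$ and $L'=\xi_s\sigma^{-1/2}V\sigma^{1/2}$ are operators from $AX$ to $AXE$. They satisfy
$$\operatorname{Tr}_ELL^\dagger=\mathcal T(\rho_s),\qquad\operatorname{Tr}_EL'L'^\dagger=\xi_s\sigma^{-1/2}\mathcal T(\sigma)\sigma^{-1/2}\xi_s^\dagger=\rho_s.$$
Regarded as vectors, $L$ and $L'$ therefore purify $\mathcal T(\rho_s)$ and $\rho_s$. Hence $|\varphi(is)|\le F(\mathcal T(\rho_s),\rho_s)$.

The complex conjugate of $\varphi(\frac12+is)$ is the expression in Eq. (14) with $\xi$ replaced by $\xi^\dagger$. Since $\|\xi^\dagger\|_2=1$, the same argument gives $|\varphi(\frac12+is)|\le1$.

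Lemma 1 with $a=\theta=\frac12$ now gives
$$\sup_sF(\mathcal T(\rho_s),\rho_s)\ge|\varphi(\tfrac14)|^2\ge(1-\eta)^2>1-2\eta.$$
Choose an $s$ for which the fidelity is at least $1-2\eta$. By Eq. (1), the trace distance is then at most $2\sqrt\eta$. ∎
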